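\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{Nested Lyapunov Functions and Strong Invariance\\
for Discontinuous Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
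We ask for which multifunctions $F$ the proximal Hamiltonian inequality
makes the sublevel sets of a lower semicontinuous function $\Psi$ strongly
invariant. Malisoff proved this implication for weakly zeroing dynamics
whose trajectories are unique solutions of feedback equations that are
continuous in the state. We replace those hypotheses by a strictly weaker
condition on nested control Lyapunov functions, which is sufficient for
arbitrary $F$. If $F$ is of Borel class one and locally pointed, the
condition is also necessary for the implication to hold on every open set.
The resulting characterization covers Filippov systems without equilibria
and, when $\Psi$ may depend on time, all locally bounded upper or lower
semicontinuous systems. Examples show that feedback realizability is not
necessary, even with discontinuous feedbacks, and that class one cannot be
relaxed to Borel measurability.
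\end{abstract}

\section{Introduction}\label{sec1}

A basic task of flow invariance theory is to certify, without solving the
differential inclusion $\dot x\in F(x)$, that no trajectory can leave a given
set $S\subseteq\R^n$. The pair $(F,S)$ is then called \emph{strongly
invariant}. When $S=\{\Psi\le0\}$ for a lower semicontinuous function $\Psi$,
the usual test is the Hamiltonian inequality
\begin{equation}\label{HI}
H_F(x,\zeta):=\sup_{v\in F(x)}\ip{v}{\zeta}\le0
\qquad\text{for all }\zeta\in\partial_P\Psi(x),
\end{equation}
imposed for $x$ near $S$. Here $\partial_P$ is the proximal subdifferential
(see Appendix \ref{appA}). The test is valid for locally Lipschitz dynamics
with compact convex values \cite{C75,CLSW98}, but not in general. For
instance, let $n=1$ and $F(x)=\{0,\sqrt{|x|}\}$, and let $\Psi$ be $0$ at the
origin and $1$ elsewhere. Then \eqref{HI} holds everywhere, although the
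trajectory $t^2/4$ leaves $S=\{0\}$.

Discontinuous dynamics need not invalidate the test. Krastanov, Malisoff, and
Wolenski \cite{KMW06} justified it when each trajectory is the unique
solution of an equation $\dot x=f(t,x)$, where $f$ is continuous in $x$ and
locally takes values in the cone generated by $F(x)$. The main theorem of
Malisoff \cite{M04} allows each component of $f$ to be rescaled separately,
provided $F$ is weakly zeroing. These are sufficient conditions, and they
exclude simple systems with sliding modes. This raises the question of
exactly which discontinuous systems admit the test.

In this note, we answer that question for a large class of systems. We
introduce a \emph{nested descent} condition $(N)$, which asks that the
endpoints of each trajectory be linked by a hierarchy of smooth control
Lyapunov functions. It requires no feedback, uniqueness, zeroing, or
regularity of $F$. Theorem \ref{thm1} shows that $(N)$ validates the test,
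and it strictly contains the main theorems of \cite{KMW06,M04}.
Theorem \ref{thm2} is the converse: if the test is valid on every open set,
then $(N)$ holds, provided $F$ is of Borel class one and its velocities
locally lie in a pointed cone. Class one includes upper semicontinuous, lower
semicontinuous, and semialgebraic multifunctions. Pointedness is automatic
for locally bounded systems once time is adjoined as a state.

The converse is the harder part, because \eqref{HI} is not stable under
limits. If $F(0)=[-1,1]$ and $F(x)=\{-\operatorname{sign}x\}$ for $x\ne0$,
then the characteristic functions of the intervals $[-\eps,\eps]$ pass the
test while that of $\{0\}$ fails it. We therefore cannot obtain a
counterexample to the test just by passing to a limit. We must construct a
function \emph{all} of whose proximal subgradients miss the set where
$H_F>0$, and that set may be dense in an open region. We do so by combining
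a cutting plane argument in the space of subgradients with Baire's theorem.

Section \ref{sec2} introduces $(N)$ and gives examples. Section \ref{sec3}
states the main results and compares them with earlier work, and
Section \ref{sec4} proves them. Section \ref{sec5} treats time-varying
constraints. The appendices contain background material and the remaining
proofs.

\section{Nested Descent Hypothesis and Examples}\label{sec2}

Throughout, $F:\R^n\rightrightarrows\R^n$ has nonempty values, $|\cdot|$ is
the Euclidean norm, and $\cB_n$ is the closed unit ball. A \emph{trajectory}
is an absolutely continuous $y:[0,T]\to\R^n$, with $T>0$, such that
$\dot y(t)\in F(y(t))$ for almost all (a.a.) $t$. Let $\cO\subseteq\R^n$ be
open. A set $S\subseteq\cO$ is \emph{strongly invariant in $\cO$} provided
every trajectory $y:[0,T]\to\cO$ with $y(0)\in S$ stays in $S$. A
\emph{verification function on $\cO$} is a lower semicontinuous
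$\Psi:\cO\to\R$ that satisfies \eqref{HI} at every $x\in\cO$.

\begin{definition}\label{leads}
For fixed $\cO$, let $\leadsto$ (read ``leads to'') be the smallest relation
between open subsets of $\cO$ that obeys the rules below. For a point $x$, we
write $x\leadsto G$ when $V\leadsto G$ for some open $V\ni x$.
\begin{itemize}
\item[$(R_1)$] If $V\subseteq G$, then $V\leadsto G$.
\item[$(R_2)$] The relation is transitive. If $V_i\leadsto G$ for all $i$,
then $\bigcup_iV_i\leadsto G$.
\item[$(R_3)$] Let $G_0$ be an open set whose closure is a compact subset of
$G$. Let $\rho\in C^2(\cO)$ and $c\in\R$ be such that $\{\rho\le c\}$ is
compact. If each $x\in\{\rho<c\}\setminus G_0$ satisfies
\[
\text{(a)}\ \ H_F(x,-\nabla\rho(x))>0\qquad\text{or}\qquad
\text{(b)}\ \ x\leadsto G_0\cup\{\rho<\rho(x)\},
\]
then $\{\rho<c\}\leadsto G$.
\end{itemize}
\end{definition}

The smallest relation exists because the rules are preserved by
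intersections of relations. If only (a) is used, then $\rho$ is an ordinary
control Lyapunov function for the target $G_0$. Alternative (b) excuses
$\rho$ from decreasing at $x$ when other functions have already been shown
to bring a neighborhood of $x$ to the target or to a lower level of $\rho$.
Our hypothesis is:
\begin{itemize}
\item[$(N)$] For each open $\cO$, each trajectory $y:[0,T]\to\cO$, and each
open $G\subseteq\cO$ containing $y(T)$, we have $y(0)\leadsto G$ in $\cO$.
\end{itemize}

A dual form is often more convenient. Call a relatively closed set
$L\subseteq\cO$ a \emph{trap} if none of its points leads to
$\cO\setminus L$. By $(R_1)$ and $(R_2)$, for every open $G\subseteq\cO$ the
set
\[
L(G):=\cO\setminus\{x:x\leadsto G\}
\]
is a trap disjoint from $G$. Hence \emph{$(N)$ holds if and only if every
trap in every open set $\cO$ is strongly invariant in $\cO$}.

We next recall the earlier hypotheses. Both ask that each trajectory $y$ be
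the unique solution on $[0,T]$ of a problem $\dot x=f(t,x)$, $x(0)=y(0)$,
where $f$ is measurable in $t$, has linear growth, and on each compact set
has a modulus of continuity in $x$ independent of $t$. Condition $(U)$ of
\cite{KMW06} requires $f(t,x)\in[0,\infty)F(x)$ for a.a.\ $t$ and all $x$
near $y(0)$. Condition $(U')$ of \cite{M04} requires, for a.a.\ small $t$ and
all $x$ near $y(0)$, that $f(t,x)=\sum_i\lambda_iv_ie_i$ for some $v\in F(x)$
and $\lambda_i\ge0$, where the $e_i$ are the standard basis vectors. It also
requires $F$ to be \emph{weakly zeroing}, i.e., $v_ie_i\in F(x)$ for all
$v\in F(x)$ and all $i$.

In both cases, $f(t,x)$ lies in the closed convex cone $K_F(x)$ generated by
$F(x)$. The following variant also admits discontinuous feedbacks, through
their Krasovskii regularizations.
\begin{itemize}
\item[$(U'')$] For each trajectory $y$, there are $\gamma>0$ and a bounded
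multifunction $E$ on $[0,\gamma]\times(y(0)+\gamma\cB_n)$ with nonempty
compact convex values, measurable in $t$ and upper semicontinuous in $x$,
with two properties. For each $x$, we have $E(t,x)\cap K_F(x)\ne\emptyset$
for a.a.\ $t$. Every solution of $\dot z\in E(t,z)$, $z(0)=y(0)$ agrees with
$y$ for small $t$.
\end{itemize}

\begin{proposition}\label{implies}
Each of $(U)$ and $(U')$ implies $(U'')$, and $(U'')$ implies $(N)$.
Condition $(N)$ also holds if $F$ is locally bounded and locally one-sided
Lipschitz, meaning that on each bounded set there is $\ell\ge0$ with
$H_F(\xi,\xi-x)\le H_F(x,\xi-x)+\ell|\xi-x|^2$.
\end{proposition}

The proof is in Appendix \ref{appB}. The next two examples show that
$(U'')$ is strictly weaker than the earlier conditions, and that $(N)$ is
strictly weaker than $(U'')$.

\begin{example}\label{slide}
Take $n=2$. Let $E_0(x)$ be $\{e_1\}$ if $x_1<x_2$, $\{e_2\}$ if $x_1>x_2$,
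and the segment $[e_1,e_2]$ if $x_1=x_2$. Then $F(x)=[0,1]E_0(x)$ is weakly
zeroing. A realization $f$ as in $(U)$ or $(U')$ must vanish on the diagonal
near the initial point, by continuity. Hence the sliding trajectory
$(t/2,t/2)$ has none. However, any trajectory $y$ solves the inclusion given
by $E(t,x)=(\dot y_1(t)+\dot y_2(t))E_0(x)$. It is the only solution from
$y(0)$, since $\ip{v-v'}{x-x'}\le0$ for $v\in E_0(x)$ and $v'\in E_0(x')$.
Thus $(U'')$ holds.

The introduction of \cite{M04} considers the field equal to $(1,1)$ for
$x_2\ge0$ and to $(1,10)$ for $x_2<0$. That field violates $(U)$ and is not
weakly zeroing. It satisfies $(U'')$, with $E$ equal to its Krasovskii
regularization.
\end{example}

\begin{example}\label{slow}
For $k\ge1$, let $b_k\ge0$ be a smooth function with maximum $k$, supported
in $[-2^{-k},-2^{-k}+8^{-k}]$. Put $g=1/(1+\sum_kb_k)$ and
\[
F(x)=\{1\}\times[0,g(x_2)],\qquad x\in\R^2 .
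\]
This $F$ is upper semicontinuous with compact convex values. We have $g=1$ on
$[0,\infty)$, but $g(s_k)\to0$ along a sequence $s_k\uparrow0$.

Condition $(U'')$ fails for $y(t)=(t,t)$. Indeed, for any $E$ as in $(U'')$,
limits of vectors in $E(t,(s,s_k))\cap K_F(s,s_k)$ are horizontal vectors in
$E(t,(s,0))$. Euler arcs built from these vectors yield a solution that stays
on the line $x_2=0$ (Lemma \ref{compact}). So no bounded feedback, continuous
or not, moves all its Krasovskii solutions off that line, and switching among
several feedbacks does not help.

Nevertheless, the Hamiltonian test is valid. Let $\tau(s)=\int_0^s1/g$ and
$\Theta(x)=(x_1,\tau(x_2))$. Since $\int b_k\le4^{-k}$, we have
$\tau(s)=s+O(s^2)$ at $0$. Thus the homeomorphism $\Theta$ has a first order
expansion with quadratic remainder at every point. If $\Psi$ is a
verification function and $\zeta\in\partial_P(\Psi\circ\Theta^{-1})(\Theta(x))$,
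it follows that $(\zeta_1,\zeta_2/g(x_2))\in\partial_P\Psi(x)$. Hence
$\Psi\circ\Theta^{-1}$ is a verification function for the constant dynamics
$\{1\}\times[0,1]$. Moreover, $\Theta$ maps trajectories of $F$ to
trajectories of those dynamics (note that $\tau\circ y_2$ is absolutely
continuous because $y_2$ is monotone). Therefore $\Psi$ is nonincreasing
along trajectories of $F$, and Theorem \ref{thm2} below gives $(N)$.
\end{example}

\section{Statement and Discussion of Main Results}\label{sec3}

\subsection{A Sufficient Condition for Strong Invariance}

\begin{theorem}\label{thm1}
Assume $F$ satisfies $(N)$. Then every verification function on an open set
$\cO$ is nonincreasing along all trajectories in $\cO$. In particular, if
$\Psi:\R^n\to\R$ is lower semicontinuous and \eqref{HI} holds on an open set
containing $S=\{\Psi\le0\}$, then $(F,S)$ is strongly invariant.
\end{theorem}

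By Proposition \ref{implies}, this contains \cite[Theorem 1]{M04} and the main
theorem of \cite{KMW06}. Example \ref{slide} shows that it is stronger even
among weakly zeroing systems. Taking $\Psi$ to be the characteristic function
of a closed set gives the following.

\begin{corollary}
Assume $F$ satisfies $(N)$ and $S\subseteq\R^n$ is closed. If
$H_F(x,\zeta)\le0$ for all $x\in S$ and $\zeta\in N_S^P(x)$, then $(F,S)$ is
strongly invariant.
\end{corollary}

\subsection{Characterization of the Admissible Dynamics}

We say that $F$ is of \emph{(Borel) class one} provided
$\{x:F(x)\cap W\ne\emptyset\}$ is an $F_\sigma$ set for every open
$W\subseteq\R^n$. Lower semicontinuous multifunctions are of class one. So
are upper semicontinuous and semialgebraic ones, as one sees by writing $W$
as a countable union of closed balls. The same holds if $\R^n$ is a countable
union of $F_\sigma$ sets, such as the strata of a stratification, on each of
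which $F$ is upper or lower semicontinuous.

We say that $F$ is \emph{pointed} on a set $X$ provided there is
$\nu\in\R^n$ such that
\begin{equation}\label{pointed}
\ip{\nu}{v}\ge|v|\qquad\text{for all }x\in X\text{ and }v\in F(x).
\end{equation}
It is \emph{locally pointed} if this holds on a neighborhood of each point.
Zero velocities are allowed, and the systems in Examples \ref{slide} and
\ref{slow} are pointed on $\R^n$. By separation, an upper semicontinuous $F$
with compact convex values not containing $0$ is locally pointed.

\begin{theorem}\label{thm2}
Let $F$ be of class one and locally pointed. The following are equivalent.
\begin{itemize}
\item[(i)] $F$ satisfies $(N)$.
\item[(ii)] For every open $\cO$ and every verification function $\Psi$ on
$\cO$, the set $\{\Psi\le0\}$ is strongly invariant in $\cO$.
\end{itemize}
If $F$ is pointed on $\R^n$, then they are also equivalent to:
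\begin{itemize}
\item[(iii)] For every verification function $\Psi$ on $\R^n$, the pair
$(F,\{\Psi\le0\})$ is strongly invariant.
\end{itemize}
\end{theorem}

Within this class, therefore, the hypothesis of Theorem \ref{thm1} cannot be
weakened. The values of $F$ need not be closed, convex, or bounded. Some
restriction on the Borel class is needed, as we show in Appendix \ref{appB}:

\begin{proposition}\label{borel}
There is a bounded Borel multifunction with compact convex values, pointed on
$\R^3$, that satisfies {\rm(ii)} but not $(N)$.
\end{proposition}

\begin{remark}
We do not know whether local pointedness can be dropped from
Theorem \ref{thm2}. For a weakly zeroing system in which some coordinate can
move both ways arbitrarily near the same point, we prove only the sufficiency
of $(N)$. The time-varying characterization in Section \ref{sec5} needs no
pointedness assumption.
\end{remark}

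\subsection{Relationship to Known Results}

The closest earlier results are \cite{KMW06,M04}, whose realizability
conditions go back to Sussmann's unique limiting property \cite{S03}. They
give no converse, and Example \ref{slow} shows that realizability is not
necessary even after it is extended to discontinuous feedbacks.

Other work fixes a structural class of systems and seeks a test adapted to
it. This has been done for one-sided Lipschitz systems \cite{DRW05},
stratified systems \cite{BW13}, and Lipschitz perturbations of maximal
monotone operators \cite{AHN18}; see also \cite{MMS22} for constrained
inclusions. In \cite{BW13,DRW05}, the Hamiltonian is modified so that the
inequality becomes necessary as well as sufficient for invariance of a given
set. We keep the inequality \eqref{HI} and characterize the systems for which
it is sufficient. We know of no earlier published characterization of this
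kind for upper semicontinuous dynamics. We do not claim that \eqref{HI} is
necessary for invariance; the sign example in Section \ref{sec1} shows that
it is not.

Several ingredients come from elsewhere. The form of Definition \ref{leads}
is modeled on the leads-to relation of program verification \cite{CM88}.
Alternative (b) recalls Lyapunov functions that decrease only after a finite
time \cite{AP98}, and chaining local descents is the idea behind patchy
feedbacks \cite{AB99}. Benoist \cite{B98} showed that the proximal
subgradients of a Lipschitz function on the line can be confined to a
prescribed countable dense set, and Borwein and Wang \cite{BW00} used
category arguments to construct functions with prescribed subdifferential
behavior. The volume reduction in Lemma \ref{cut} adapts the center of
gravity method of convex minimization \cite{L65,N65}.

\section{Proof of Main Results}\label{sec4}

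\subsection{Proof of Theorem \ref{thm1}}

\begin{lemma}\label{sound}
Let $\Psi$ be a verification function on $\cO$, let $V\leadsto G$, and let
$m\in\R$. If $\Psi>m$ on $G$, then $\Psi>m$ on $V$.
\end{lemma}

\begin{proof}
Write $V\Rightarrow G$ if the stated implication holds for every $m$. By
minimality of $\leadsto$, it suffices to show that $\Rightarrow$ obeys the
three rules. The first two are clear.

Assume the hypotheses of $(R_3)$ for $\Rightarrow$. Suppose that $\Psi>m$ on
$G$, but $\Psi\le m$ at some point of $\{\rho<c\}$. By compactness, there is
$m'>m$ with $\Psi\ge m'$ on $G_0$. The upper semicontinuous function
$(m'-\Psi)^+(c-\rho)$ attains a maximum $\mu>0$ over $\{\rho\le c\}$ at some
$x$. Then $\Psi(x)<m'$, so $x\in\{\rho<c\}\setminus G_0$. Moreover,
\begin{equation}\label{touch}
\Psi\ge m'-\frac{\mu}{c-\rho}\quad\text{on }\{\rho<c\},
\quad\text{with equality at }x.
\end{equation}
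Thus a positive multiple of $-\nabla\rho(x)$ lies in $\partial_P\Psi(x)$, and
\eqref{HI} excludes (a). By \eqref{touch} and the choice of $m'$, we have
$\Psi>\Psi(x)$ on $G_0\cup\{\rho<\rho(x)\}$. So (b) would give
$\Psi(x)>\Psi(x)$, a contradiction.
\end{proof}

Let $y:[0,T]\to\cO$ be a trajectory and $m<\Psi(y(T))$. The set
$G=\{\Psi>m\}$ is open, so $y(0)\leadsto G$ by $(N)$. Lemma \ref{sound} gives
$\Psi(y(0))>m$, and hence $\Psi(y(T))\le\Psi(y(0))$. Applying this on
subintervals proves the first assertion.

For the second, suppose a trajectory starts in the closed set $S$ and ends
outside it. Just after its last time in $S$, it is still in the open set
where \eqref{HI} holds, while $\Psi$ has increased. This contradicts the
first assertion.\qed

\subsection{Proof of Theorem \ref{thm2}}

Theorem \ref{thm1} gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii). For the
converses, we first record what $(R_3)$ says about traps. The following lemma
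holds for arbitrary $F$.

\begin{lemma}\label{oracle}
Let $L$ be a trap in $\cO$, let $X\subseteq\cO$ be a closed ball, and let
$\rho\in C^2(\R^n)$. Suppose $\rho$ has a unique minimizer $a$ on $L\cap X$,
and $a\in\inte X$. Then there are traps $L_k$ and points $d_k\to a$ such that
$d_k$ minimizes $\rho$ on $L_k\cap X$,
\[
H_F(d_k,-\nabla\rho(d_k))\le0,\qquad\text{and}\qquad
\sup_{x\in L_k\cap X}\dist(x,L\cap X)\to0 .
\]
\end{lemma}

\begin{proof}
We may assume $\rho(a)=0$. Choose a smooth $\theta:\R^n\to[0,1]$ supported in
$X$ and equal to $1$ near $a$, and set $\tilde\rho=\theta\rho+1-\theta$. Then
$\tilde\rho>0$ on $L\setminus\{a\}$, and $\{\tilde\rho\le1/k\}$ is a compact
subset of $X$ for $k\ge2$. Write $G=\cO\setminus L$ as an increasing union of
open sets $G_k$ with compact closures in $G$.

Since $a$ does not lead to $G$, the hypothesis of $(R_3)$ fails for $G_k$,
$\tilde\rho$, and $c=1/k$. So there is $d_k\notin G_k$ with
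$\tilde\rho(d_k)<1/k$ at which both (a) and (b) fail. Every cluster point of
$(d_k)$ lies in $L\cap\{\tilde\rho\le0\}$, so $d_k\to a$. The failure of (a)
gives the Hamiltonian inequality for large $k$. The failure of (b) says that
$d_k$ belongs to the trap
\[
L_k:=L\bigl(G_k\cup\{\tilde\rho<\tilde\rho(d_k)\}\bigr).
\]
Since $L_k\cap G_k=\emptyset$, the supremum in the statement tends to $0$. As
$\rho(d_k)\to0$, the minimizers of $\rho$ on $L_k\cap X$ therefore converge to
$a$. Near $a$ we have $\rho=\tilde\rho$, and $\tilde\rho\ge\tilde\rho(d_k)$ on
$L_k$. So $d_k$ is one of these minimizers for large $k$.
\end{proof}

Now let $F$ be of class one and locally pointed, and suppose $(N)$ fails.
Then some trajectory $y$ in some open set $\cO$ leaves a trap $L_0$. After
shifting time and translating the state, we may assume that $y(0)=0\in L_0$
and $y(t)\notin L_0$ for $t\in(0,T]$. Fix a ball $X=R\cB_n\subseteq\cO$ and a
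vector $\nu$ satisfying \eqref{pointed}. If $F$ is pointed on $\R^n$, take a
$\nu$ that works everywhere. By reducing $T$, we may assume that $y$ stays in
$\inte X$ and $\ip{\nu}{y(T)}<R/4$.

We work in the space of nonempty compact subsets of $X\times\R$, which is
complete in the Hausdorff metric. For such a set $A$ and a continuous
function $q$, put
\[
w_A(x)=\min\{r:(x,r)\in A\},\qquad
M(A,q)=\operatorname*{argmin}_X\,(w_A-q),
\]
where $\min\emptyset=+\infty$. The function $w_A$ is lower semicontinuous and
bounded below. Since $M(A,q)$ is the projection of the set of minimizers of
$r-q(x)$ on $A$, we have
\begin{equation}\label{usc}
A_k\to A,\quad q_k\to q\text{ uniformly on }X,\quad M(A_k,q_k)\ni x_k\to x
\quad\Longrightarrow\quad x\in M(A,q).
\end{equation}
The same holds if $x_k$ minimizes only up to an error that tends to $0$.

For $s>0$, an \emph{$s$-piece} is a set $\{(x,h(x)):x\in L\cap X\}$, where $L$
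is a trap in $\cO$ and $h:\R^n\to\R$ is such that $h+\ip{\nu}{\cdot}$ has
Lipschitz constant strictly less than $s$. Let $A_0$ be the piece given by
$L_0$ and $h=-\ip{\nu}{\cdot}$. Let $\cA_s$ be the family of all finite unions
of $s$-pieces that contain $A_0$. Our counterexample will come from a limit
of members of $\cA_1$. The next lemma deals with one test function at a time.

\begin{lemma}\label{one}
Let $s\le1$, $A\in\cA_s$, and $q\in C^2(\R^n)$, and assume
$M(A,q)\subseteq\inte X$. Arbitrarily close to $A$ there is $A'\in\cA_s$ such
that $M(A',q)$ is a single point $d$, and $H_F(d,\nabla q(d))\le0$.
\end{lemma}

\begin{proof}
Let $m=\min(w_A-q)$, and let $(L,h)$ describe a piece of $A$ on which this
minimum is attained. Fix a small $\delta>0$. Mollification gives a smooth $g$
with $|g-h|\le\delta$ such that the Lipschitz constant of
$g+\ip{\nu}{\cdot}$ is at most that of $h+\ip{\nu}{\cdot}$. Let $a$ minimize
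$g-q$ on $L\cap X$. For small $\delta$, we have $a\in\inte X$. Put
\[
g_1(x)=g(x)+\delta\bigl(\sqrt{1+|x-a|^2}-1\bigr),\qquad\rho=g_1-q .
\]
Then $a$ is the unique minimizer of $\rho$ on $L\cap X$, and
$\rho(a)\le m+\delta$. Take $L_k$ and $d_k$ from Lemma \ref{oracle}. Let $A'$
be the union of $A$ and the graph of $g_1+\delta|\cdot-d_k|-2\delta$ over
$L_k\cap X$.

The Lipschitz constant has grown by at most $2\delta$. So for small $\delta$
and then large $k$, the set $A'$ lies in $\cA_s$ and is as close to $A$ as we
wish. For large $k$ we also have $\rho(d_k)-2\delta<m$, whence
$M(A',q)=\{d_k\}$. Finally, Lemma \ref{oracle} and \eqref{pointed} give
\[
\ip{\nabla q(d_k)}{v}\le\ip{\nabla g_1(d_k)}{v}\le-\ip{\nu}{v}+s|v|\le0
\qquad\text{for all }v\in F(d_k).\qedhere
\]
\end{proof}

We must handle a continuum of test functions simultaneously. A \emph{bad
block} is a triple $(\sigma,Z,P)$, consisting of a number $\sigma>0$, a
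nonempty compact set $Z\subseteq\inte X$, and a closed ball $P\subseteq\R^n$,
such that for some $\beta>0$,
\begin{equation}\label{bad}
H_F(x,p-2\sigma x+\xi)>0\qquad
\text{for all }x\in Z,\ p\in P,\ |\xi|\le\beta .
\end{equation}
Given a bad block, set
\[
q_p(x)=\ip{p}{x}-\sigma|x|^2,\qquad C_A(x)=\{p\in P:x\in M(A,q_p)\}.
\]
Each $C_A(x)$ is compact and convex, since it is empty or is cut out of $P$
by linear inequalities. We say that $A$ \emph{avoids} the block if
$C_A(x)=\emptyset$ for all $x\in Z$. By \eqref{usc}, this is an open condition
on $A$. For $\eps\in(0,1)$, we measure its failure by
\[
\mu_\eps(A)=\sup_{x\in Z}\vol\bigl(C_A(x)+\eps\cB_n\bigr).
\]

\begin{lemma}\label{cut}
Fix a bad block, $\eps\in(0,1)$, $s\le1$, and $A\in\cA_s$. Arbitrarily close
to $A$ there is $A''\in\cA_{s+4\eps}$ with
$\mu_\eps(A'')\le\frac23\mu_\eps(A)$.
\end{lemma}

\begin{proof}
The set $J=\{a\in Z:C_A(a)\ne\emptyset\}$ is compact by \eqref{usc}, and we
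may assume it is nonempty. Choose $\lambda\in(1,2)$ with
$(1-1/e)\lambda^n\le2/3$. For $a\in J$, let $c_a$ be the centroid of the
convex body $D_a=C_A(a)+\lambda\eps\cB_n$, and pick $p_a\in C_A(a)$ with
$|p_a-c_a|\le2\eps$. By convexity,
$D_a-p_a\subseteq\lambda(C_A(a)-p_a+\eps\cB_n)$, so
\begin{equation}\label{volD}
\vol D_a\le\lambda^n\mu_\eps(A).
\end{equation}
Put $\tilde q_a=q_{p_a}-|\cdot-a|^2$, so that $M(A,\tilde q_a)=\{a\}$.

\emph{Step 1: Localization.} For each $a\in J$, every sufficiently small
$r_a\in(0,\min\{\beta,\eps/2\})$ has the following property. If $A'$ is within
distance $r_a$ of $A$, $p\in P$, and $x\in X$ satisfies $|x-a|\le2r_a$, then
\begin{equation}\label{star}
w_{A'}(x)-q_p(x)\le\min_X(w_{A'}-q_p)+4\eps r_a
\quad\Longrightarrow\quad p+\eps\cB_n\subseteq D_a .
\end{equation}
Otherwise, letting $r_a\to0$ and using the approximate form of \eqref{usc},
we would obtain a point of $C_A(a)$ at distance at least $(\lambda-1)\eps$
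from $C_A(a)$.

Fix such radii, as small as we please. Let $U_a$ be the open ball of radius
$r_a/2$ about $a$, and choose a finite $J_0\subseteq J$ such that the $U_a$,
$a\in J_0$, cover $J$. By \eqref{usc}, every sufficiently small open
neighborhood $\mathcal N$ of $A$ has the following properties. For all
$A'\in\mathcal N$ and $a\in J_0$, implication \eqref{star} holds, and
\begin{equation}\label{nbhd}
M(A',\tilde q_a)\subseteq U_a\cap\inte X,\qquad
\{x\in Z:C_{A'}(x)\ne\emptyset\}\subseteq\bigcup_{b\in J_0}U_b .
\end{equation}

\emph{Step 2: Moving finitely many minimizers off $Z$.} Starting from $A$,
treat the points $a\in J_0$ in turn. Lemma \ref{one} moves the current set,
within $\mathcal N\cap\cA_s$, to one for which $M(\cdot,\tilde q_a)=\{d\}$ and
\[
H_F\bigl(d,p_a-2\sigma d-2(d-a)\bigr)\le0 .
\]
Since $2|d-a|<r_a<\beta$, \eqref{bad} shows that $d\notin Z$. The condition
$M(\cdot,\tilde q_a)\cap Z=\emptyset$ is open, so it survives the later moves
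if they are small enough. We obtain $A'\in\mathcal N\cap\cA_s$ and points
\[
d_a\in M(A',\tilde q_a),\qquad d_a\in U_a\setminus Z\qquad(a\in J_0).
\]

\emph{Step 3: Cutting.} Define
\[
\eta(x)=\min\Bigl\{0,\ \min_{a\in J_0}4\eps(|x-d_a|-r_a)\Bigr\},\qquad
A''=A'\cup\{(x,r+\eta(x)):(x,r)\in A'\}.
\]
The function $\eta$ is $4\eps$-Lipschitz, so $A''\in\cA_{s+4\eps}$. Also,
$A''$ is within $4\eps\max_{J_0}r_a$ of $A'$, and $w_{A''}=w_{A'}+\eta$.

Fix $z\in Z$ with $C_{A''}(z)\ne\emptyset$. We claim $\eta(z)<0$. If
$\eta(z)=0$, then $C_{A''}(z)\subseteq C_{A'}(z)$ because $\eta\le0$. By
\eqref{nbhd}, $z\in U_a$ for some $a\in J_0$. This gives $|z-d_a|<r_a$ and so
$\eta(z)<0$, a contradiction. We can therefore fix $a\in J_0$ with
\[
\eta(z)=4\eps(|z-d_a|-r_a)<0 .
\]
Then $|z-a|<3r_a/2$. Since $d_a\notin Z$, the unit vector
$u=(z-d_a)/|z-d_a|$ is defined.

Let $p\in C_{A''}(z)$. As $\eta\le0$ and $\eta(z)\ge-4\eps r_a$, the premise
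of \eqref{star} holds at $z$. Hence $p+\eps\cB_n\subseteq D_a$. Next, the
minimality of $z$, together with $\eta(d_a)\le-4\eps r_a$, gives
\[
w_{A'}(z)-q_p(z)+4\eps|z-d_a|\le w_{A'}(d_a)-q_p(d_a),
\]
while the minimality of $d_a$ gives
\[
w_{A'}(d_a)-q_{p_a}(d_a)+|d_a-a|^2\le w_{A'}(z)-q_{p_a}(z)+|z-a|^2 .
\]
All terms are finite, and
$|z-a|^2-|d_a-a|^2\le2r_a|z-d_a|\le\eps|z-d_a|$. Adding the two inequalities
yields $\ip{p-p_a}{u}\ge3\eps$, and therefore $\ip{p-c_a}{u}\ge\eps$. Since
$a$ and $u$ do not depend on $p$,
\[
C_{A''}(z)+\eps\cB_n\subseteq D_a\cap\{p:\ip{p-c_a}{u}\ge0\}.
\]
By Gr\"unbaum's inequality (Theorem \ref{grun}) and \eqref{volD}, the right
side has volume at most $(1-1/e)\lambda^n\mu_\eps(A)\le\frac23\mu_\eps(A)$.
\end{proof}

\begin{lemma}\label{dense}
For each bad block, the members of $\cA_1$ that avoid it are dense in
$\cA_1$.
\end{lemma}

\begin{proof}
Any $A\in\cA_1$ lies in $\cA_s$ for some $s<1$. Let $j(\eps)$ be the least
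integer $j\ge0$ with
\[
(2/3)^j\vol(P+\cB_n)<\vol(\eps\cB_n).
\]
Then $j(\eps)=O(\log(1/\eps))$ as $\eps\to0$, so we can fix $\eps$ with
$s+4\eps j(\eps)\le1$. Apply Lemma \ref{cut} $j(\eps)$ times. This gives
$\tilde A\in\cA_1$, arbitrarily close to $A$, with
$\mu_\eps(\tilde A)<\vol(\eps\cB_n)$. That inequality forces
$C_{\tilde A}(x)=\emptyset$ for all $x\in Z$.
\end{proof}

We now use the class one hypothesis. Call a ball rational if its center and
radius are rational. For each rational open ball $W$, write
$\{x:F(x)\cap W\ne\emptyset\}=\bigcup_jZ_{W,j}$ with closed sets $Z_{W,j}$.
Consider the bad blocks $(\sigma,Z_{W,j}\cap Y,P)$ in which $\sigma\in\N$, and
$P$ and $Y\subseteq\inte X$ are rational closed balls. There are countably
many.

By Lemma \ref{dense} and Baire's theorem, the sets avoiding all these blocks
are dense in the closure of $\cA_1$. The condition $w_A(y(T))=+\infty$ is
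open and holds for $A_0$. Every member of the closure contains $A_0$. So we
can choose $A$ avoiding all these blocks such that $w=w_A$ satisfies
\begin{equation}\label{ends}
w(0)\le0,\qquad w(y(T))=+\infty .
\end{equation}
We claim that
\begin{equation}\label{good}
H_F(x,\zeta)\le0\qquad
\text{whenever }x\in\inte X\text{ and }\zeta\in\partial_Pw(x).
\end{equation}
Suppose instead that $\ip{v}{\zeta}>0$ for some $v\in F(x)$. Since $w$ is
bounded below, the proximal inequality \eqref{prox} holds on all of $X$ for a
large $\sigma\in\N$. Thus $x\in M(A,q_p)$ with $p=\zeta+2\sigma x$. By
continuity, there are rational balls $W\ni v$, $P\ni p$, and $Y\ni x$ as
above, and $\beta>0$, such that
\[
\ip{v'}{p'-2\sigma x'+\xi}>0\qquad
\text{for all }v'\in W,\ p'\in P,\ x'\in Y,\ |\xi|\le\beta .
\]
Choose $j$ with $x\in Z_{W,j}$. Then $(\sigma,Z_{W,j}\cap Y,P)$ is one of our
bad blocks, and $p\in C_A(x)$. This contradiction proves \eqref{good}.

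Let $\Psi=\min\{w,1\}$ on $\inte X$. Where $\Psi<1$, we have
$\partial_P\Psi\subseteq\partial_Pw$. Where $\Psi=1$, the function is at its
maximum, so $\partial_P\Psi\subseteq\{0\}$. Hence $\Psi$ is a verification
function. By \eqref{ends}, $y$ leaves $\{\Psi\le0\}$. Thus (ii) fails.

Finally, suppose \eqref{pointed} holds on $\R^n$. Extend $w$ by $+\infty$
outside $X$, and let
\[
h(x)=\kappa\bigl((|x|-\ip{\nu}{x}-R/4)^+\bigr)^3,\qquad\kappa>0 .
\]
This function is $C^2$, vanishes near $0$, and satisfies
$H_F(x,\nabla h(x))\le0$ by \eqref{pointed}. Take $\kappa$ so large that
$w+h\ge1$ whenever $|x|\ge3R/4$ and $\ip{\nu}{x}<R/4$. Define
\[
\Psi(x)=\begin{cases}
\min\{w(x)+h(x),1\},&\ip{\nu}{x}<R/4,\\
\min_Xw,&\ip{\nu}{x}\ge R/4.
\end{cases}
\]
This function is lower semicontinuous, because it takes its least value on
the closed half-space. In that half-space it is constant along $x+tv$ for
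$t\ge0$ and $v\in F(x)$, which gives \eqref{HI} there. At the other points
where $\Psi<1$, we have $x\in\inte X$ and
$\partial_P\Psi(x)\subseteq\partial_Pw(x)+\nabla h(x)$, so \eqref{good} gives
\eqref{HI}. Points where $\Psi=1$ are handled as before. Since $\Psi(0)\le0$
and $\Psi(y(T))=1$, (iii) fails.\qed

\section{Time-Varying Constraints}\label{sec5}

\subsection{Background and Statement of Results}

For a moving constraint $\{x:\Psi(t,x)\le0\}$, the Hamiltonian test reads
\begin{equation}\label{HJ}
\zeta_0+H_F(x,\zeta)\le0\qquad
\text{for all }(\zeta_0,\zeta)\in\partial_P\Psi(t,x).
\end{equation}
This is \eqref{HI} for the dynamics $\hat F(t,x)=\{1\}\times F(x)$. We say that
\emph{the time-varying test is valid} for $F$ provided every lower
semicontinuous real function satisfying \eqref{HJ} on an open subset of
$\R^{1+n}$ is nonincreasing along all trajectories of $\hat F$ in that subset.

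\begin{theorem}\label{thm3}
Let $F$ be locally bounded and of class one. Then the time-varying test is
valid for $F$ if and only if $\hat F$ satisfies $(N)$.
\end{theorem}

For Filippov systems, this has a concrete consequence.

\begin{corollary}\label{cont}
Let $F$ be bounded and upper semicontinuous with compact convex values. If
the time-varying test is valid for $F$, then the reachable set at each time
$T>0$ depends continuously on the initial state.
\end{corollary}

The next result shows that the converse fails, even for scalar systems with
positive speeds.

\begin{proposition}\label{cantor}
Let $C\subseteq[0,1]$ be closed and nowhere dense. Put $F(x)=[1,2]$ on $C$ and
$F(x)=\{1\}$ elsewhere. The reachable sets of $F$ are Lipschitz in the initial
state, but the time-varying test is valid if and only if $C$ has measure
zero.
\end{proposition}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm3}]
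The multifunction $\hat F$ is of class one. On each bounded set it satisfies
\eqref{pointed}, with $\nu$ a large multiple of $(1,0)$. Apply Theorems
\ref{thm1} and \ref{thm2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cont}]
Upper semicontinuity follows from Lemma \ref{compact}. For lower
semicontinuity, let $y:[0,T]\to\R^n$ be a trajectory and let $G$ be a small
open ball about $(T,y(T))$. By Theorem \ref{thm3}, $(0,x)\leadsto G$ for all
$x$ near $y(0)$. Fix such an $x$.

Take a smooth locally finite partition of unity $(\psi_i)$, with $\psi_i$
supported in $x_i+k^{-1}\cB_n$, and set
$F_k=\sum_i\psi_i\,\overline{\rm co}\,F(x_i+k^{-1}\cB_n)$. Then $F_k$ is
locally Lipschitz, and
$F(z)\subseteq F_k(z)\subseteq\overline{\rm co}\,F(z+2k^{-1}\cB_n)$. The union
$\Phi_k$ of the graphs of all $F_k$-trajectories from $x$ is closed and
strongly invariant for $\hat F_k$. By the Lipschitz theory
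\cite[Section 4.3]{CLSW98}, its characteristic function is a verification
function for $\hat F_k$, and hence for $\hat F$. So $\Phi_k$ meets $G$, by
Lemma \ref{sound}. Letting $k\to\infty$, we get an $F$-trajectory from $x$
whose graph meets $\overline G$. It extends to all later times. Since $F$ is
bounded and $G$ is small, its value at $T$ is close to $y(T)$.
\end{proof}

The following lemma supplies traps for the remaining examples.

\begin{lemma}\label{ray}
Let $u\ne0$. Suppose that for every nondegenerate segment $I\subseteq\R u$ and
every continuous $\zeta:I\to\R^n$ with $\ip{\zeta}{u}<0$, there is $x\in I$
with $H_F(x,\zeta(x))\le0$. Then each ray $\Lambda_s=[s,\infty)u$ is a trap in
$\R^n$.
\end{lemma}

\begin{proof}
Write $V\Rightarrow G$ if every $\Lambda_s$ that meets $V$ also meets $G$. It
suffices to verify the rules for this relation, and only $(R_3)$ needs proof.

Suppose $\Lambda_s$ meets $\{\rho<c\}$ but misses $G$. The function
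$g(t)=\rho(tu)$ exceeds $c$ for large $t$. By Sard's theorem, it has a regular
value $c'$ with $\inf_{[s,\infty)}g<c'<c$. Let $t_1>s$ be the largest solution
of $g=c'$. For all $t$ slightly less than $t_1$, we have $g'(t)>0$ and
$g\ge g(t)$ on $[t,\infty)$. By hypothesis, (a) fails at $x=tu$ for one such
$t$. This point lies in $\{\rho<c\}\setminus G_0$. The ray $\Lambda_t$
contains $x$ and misses $G_0\cup\{\rho<\rho(x)\}$, so (b) fails as well. Hence
the hypothesis of $(R_3)$ does not hold.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cantor}]
Let $\tau(x)=\int_0^x1/\max F$, which is bi-Lipschitz. The reachable set from
$x$ at time $T$ is $[x+T,\tau^{-1}(\tau(x)+T)]$, which proves the first
assertion.

If $C$ is null, then every trajectory has $\dot y=1$ a.e. So $\hat F$
satisfies $(U'')$ with $E=\hat F$, and the test is valid. Suppose now that $C$
has positive measure. Since $C$ is nowhere dense, $\hat F=\{(1,1)\}$ on a
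dense subset of the diagonal. By Lemma \ref{ray}, $\{(t,t):t\ge0\}$ is a trap.
The trajectory $(t,\tau^{-1}(t))$ leaves it. So $(N)$ fails for $\hat F$, and
Theorem \ref{thm3} applies because $F$ is upper semicontinuous.
\end{proof}

\appendix
\section{Background in Nonsmooth and Convex Analysis}\label{appA}

Let $w$ be lower semicontinuous and finite at $x$. The set $\partial_Pw(x)$
consists of the vectors $\zeta$ for which there is $\sigma>0$ such that
\begin{equation}\label{prox}
w(x')\ge w(x)+\ip{\zeta}{x'-x}-\sigma|x'-x|^2
\end{equation}
for all $x'$ near $x$. It is empty if $w(x)=+\infty$. If a $C^2$ function
touches $w$ from below at $x$, then its gradient lies in $\partial_Pw(x)$.
Also, $\partial_P(w+h)=\partial_Pw+\nabla h$ for $h\in C^2$. As in
\cite{M04}, the \emph{characteristic function} of a closed set $S$ is $0$ on
$S$ and $1$ elsewhere. Its proximal subdifferential is the proximal normal
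cone $N_S^P(x)$ for $x\in S$, and is $\{0\}$ off $S$. See \cite{CLSW98}.

\begin{theorem}[Gr\"unbaum \cite{G60}]\label{grun}
Let $D\subseteq\R^n$ be compact and convex with nonempty interior. A closed
half-space whose boundary passes through the centroid of $D$ contains at most
the fraction $1-(n/(n+1))^n\le1-1/e$ of the volume of $D$.
\end{theorem}

We also use the following standard compactness result. It follows from the
Arzel\`a--Ascoli theorem and Mazur's lemma, as in \cite[Section 1.4]{AC84}.

\begin{lemma}\label{compact}
Let $E(t,x)$ be bounded and upper semicontinuous in $x$, with compact convex
values. Let $z_k$ be absolutely continuous on $[0,T]$ with a common initial
value, and suppose that
$\dot z_k(t)\in\overline{\rm co}\,E(t,z_k(t)+\delta_k\cB_n)$ a.e., where
$\delta_k\to0$. Then a subsequence converges uniformly to a solution of
$\dot z\in E(t,z)$.
\end{lemma}

\section{Additional Proofs}\label{appB}

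\begin{proof}[Proof of Proposition \ref{implies}]
Under $(U)$ or $(U')$, take $E=\{f\}$. By linear growth, every local solution
from $y(0)$ extends to $[0,T]$, and so agrees with $y$. This gives $(U'')$.

Next, suppose $(N)$ fails. As in Section \ref{sec4}, there are a trap $L$ in
some $\cO$ and a trajectory $y$ with $y(0)\in L$ and $y(t)\notin L$ for $t>0$.
Take a small ball $X=y(0)+\gamma\cB_n\subseteq\cO$, and write
$\Delta(\xi)=\dist(\xi,L\cap X)$. If $|\xi-y(0)|\le\gamma/3$, then any nearest
point $a$ to $\xi$ in $L\cap X$ lies in $\inte X$. Lemma \ref{oracle}, applied
to $\rho=|\cdot-\xi|^2+|\cdot-a|^2$, gives points
\begin{equation}\label{aim}
d_k\to a\qquad\text{with}\qquad H_F(d_k,\xi+a-2d_k)\le0 .
\end{equation}

Assume $(U'')$. Let $E$ correspond to $y$, with $\gamma$ as above, and let
$\kappa\ge1$ bound $E$. For a.a.\ $t$, a cluster point of vectors in
$E(t,d_k)\cap K_F(d_k)$ gives, by \eqref{aim}, some $v(t)\in E(t,a)$ with
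$\ip{v(t)}{\xi-a}\le0$. By measurable selection, $v$ can be taken measurable.

We now use proximal aiming, as in \cite[Section 4.2]{CLSW98}. Partition
$[0,T']$, where $T'=\gamma/(3\kappa)$, into intervals $[t_i,t_{i+1}]$ of length
$\delta$. Set $z(0)=y(0)$. On each interval let $\dot z=v$, with $v$ chosen as
above for $\xi=z(t_i)$. Then $|z-y(0)|\le\gamma/3$, and
\[
\Delta(z(t_{i+1}))^2\le|z(t_{i+1})-a|^2\le\Delta(z(t_i))^2+\kappa^2\delta^2 .
\]
Hence $\Delta(z(t_i))^2\le\kappa^2T'\delta$ for all $i$. As $\delta\to0$,
Lemma \ref{compact} gives a solution of $\dot z\in E(t,z)$ from $y(0)$ that
stays in $L$. It must agree with $y$ for small $t$, which is a contradiction.

Assume instead that $F$ is locally bounded and locally one-sided Lipschitz.
Take $x=d_k$ in the one-sided Lipschitz inequality and use \eqref{aim}. In the
limit, $H_F(\xi,\xi-a)\le\ell\Delta(\xi)^2$. Therefore
$\frac{d}{dt}\Delta(y(t))^2\le2\ell\Delta(y(t))^2$ for a.a.\ small $t$.
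Gronwall's inequality gives $y(t)\in L$ for small $t$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{borel}]
Let $F=\{1\}\times\cB_2$ off the $x_1$-axis in $\R^3$. On the axis, let
$F=\{(1,1,0)\}$ if $x_1$ is rational and $F=\{(1,-1,0)\}$ otherwise.

If $\zeta_1<0$, then one of these two vectors has a negative inner product
with $\zeta$ and with all nearby vectors. Each of the two occurs densely on
the axis. So Lemma \ref{ray} shows that $[0,\infty)e_1$ is a trap. The
trajectory $(t,t,0)$ leaves it, and $(N)$ fails.

Now let $\Psi$ be a verification function on an open ball $B$, and let $K$ be
the cone generated by $\{1\}\times\cB_2$. We claim that $\Psi(z)\le\Psi(x)$
whenever $x,z\in B$ and $z-x\in K$. This implies (ii), since all increments of
trajectories lie in $K$. By lower semicontinuity, it suffices to treat a dense
set of such $z$ for each $x$.

If $x$ is off the axis, then the segment $[x,z]$ misses the axis for a dense
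set of $z$. The claim then follows from Theorem \ref{thm1} for the constant
dynamics $\{1\}\times\cB_2$.

Suppose $x$ is on the axis, $z-x\in\inte K$, and $\Psi(z)>\Psi(x)$. By the
previous case, $\Psi\ge\Psi(z)$ at all points off the axis in a small closed
ball about $x$. For large $\sigma$, the function $\Psi+\sigma|\cdot-x|^2$
attains its minimum over that ball at an interior point $d$. Since
$\Psi(d)\le\Psi(x)<\Psi(z)$, the point $d$ is on the axis, and the nearby
values of $\Psi$ off the axis exceed $\Psi(d)$ by a fixed positive amount.
Hence $\partial_P\Psi(d)$ contains $-2\sigma(d-x)+se_2$ for every $s\in\R$.
This contradicts \eqref{HI} for either value of $F(d)$.
\end{proof}

\end{document}
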